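# The Price of Unobservable Rewards in Expectation Optimization with Probabilistic Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectation optimization with probabilistic guarantees (EOPG) asks for a POMDP policy of maximal expected discounted payoff among those that miss a payoff threshold with probability at most $\alpha$. The algorithm of Chatterjee, Elgyütt, Novotný and Rouillé assumes observable rewards. We study the cost of dropping this assumption. Allow an error $\varepsilon$ in payoffs and a factor $1+\eta$ in risk. Let $S$ be the state set, and let $n$ bound the size of the model, the effective horizon, $1/\varepsilon$, $1/\alpha$ and $1/\eta$. With observable rewards, controllers with $n^{O(|S|)}$ nodes suffice. We prove that with unobservable rewards
$$n^{\Omega(|S|\log(1/\alpha)/\log(1+\eta))}$$
nodes can be necessary whenever $\alpha\le 1/(3(1+24\eta)^2)$, even for randomized controllers with a clock. When the discount factor and $\alpha$ are part of the input, 17 states and two actions therefore force superpolynomial controllers for every constant factor in risk. Under the Exponential Time Hypothesis, blind POMDPs with 21 states force superpolynomial planning time. Conversely, for $\eta\le1$ we compute controllers with $\exp(O(|S|\log^6 n/\eta))$ nodes for every feasible instance. In that range the memory bound is optimal up to a polylogarithmic factor in the exponent.

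## 1 Introduction

*POMDPs and Probabilistic Guarantees.* A policy that maximizes expected payoff in a partially observable Markov decision process (POMDP) may still do badly with high probability. Chatterjee et al. [2018] address this with the EOPG problem, in which the discounted payoff may fall below a threshold $\tau$ with probability at most $\alpha$. They reduce the infinite horizon to a finite one at the cost of an error $\varepsilon$, and they give an online algorithm called RAMCP.

*Observable Rewards and Their Drawback.* RAMCP subtracts each reward from the threshold as it plays, so the agent must know what it has earned. The authors suggest that this assumption could be removed, with more computation, by keeping a belief over the accumulated payoff. How much more is unavoidable? The accumulated payoff is a very limited kind of hidden variable. It affects neither transitions nor observations, and it is used once, in a single comparison. One might hope that a few statistics of it would do, at least if the risk bound may be exceeded by a constant factor. We show that they do not.

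*Motivating Examples.*

- *Unmetered exposure.* A robot accumulates a radiation dose that it cannot measure. The dose must stay below a limit except with very small probability.
- *Delayed settlement.* A lender learns its losses only after all its decisions have been made, and must keep the probability of ruin small.

In both cases the model may have few states, while $\alpha$ is small enough that only a relative error in risk is meaningful.

*Previous Results.* Two kinds of lower bounds are closest to ours.

1. *Many hidden states.* Finite-horizon POMDPs are PSPACE-hard and hard to approximate [Papadimitriou and Tsitsiklis, 1987; Lusena et al., 2001]. These reductions let the number of states grow.
2. *High precision.* Threshold objectives are hard in fully observable models when the threshold is exact or the precision is written in binary [Brázdil et al., 2013; Randour et al., 2015; Lu and Yi, 2026].

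With a fixed number of states, observable rewards and inverse-polynomial tolerances, both sources of hardness disappear. Our lower bounds keep the state space fixed and the tolerances inverse-polynomial, and give up only the observability of rewards.

*Our Contributions.* Let $n$ be as in the abstract.

1. *Memory.* For $\alpha\le1/(3(1+24\eta)^2)$, a controller may need $n^{\Omega(|S|\log(1/\alpha)/\log(1+\eta))}$ nodes just to meet the relaxed risk bound (Theorem 1). This is our main result, and it is unconditional.
2. *Time.* Under the Exponential Time Hypothesis (ETH), the exponent of any deterministic planner must grow almost linearly in $\log(1/\alpha)$, even for 21 states and any fixed $\eta$. It must also grow almost linearly in $|S|/\eta$. Both bounds hold for blind POMDPs (Theorem 2).
3. *Near-optimality.* For $\eta\le1$ we give a planner for arbitrary POMDPs whose controllers have $\exp(O(|S|\log^6n/\eta))$ nodes. Its running time is polynomial in this bound and the input length (Theorem 3).

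The lower bounds use discount factors close to 1.

**Related Works.** Hou et al. [2016] plan with beliefs over unobserved costs. For $\alpha=0$, Chatterjee et al. [2017] relate unobservable rewards to the target discounted-sum problem, which concerns exact thresholds. Latha et al. [2026] give hardness and approximation results for other risk measures. For sums of independent variables, Li and Deshpande [2011] and Li and Yuan [2013] give optimization schemes with constant threshold slack and constant additive error in probability. Li and Shi [2013] approximate the tail of a given sum to relative error, using a summary whose size grows with the number of summands.

Our memory bound uses the indexing argument of one-way communication complexity [Kremer et al., 1999]. The count $\log(1/\alpha)/\eta$ is familiar from relative-error quantile summaries [Cormode et al., 2006]. The new step is to make a stationary POMDP of constant size generate that many quantiles and make all of them matter for one threshold. Our planner combines the promotion rule of quantile digests [Shrivastava et al., 2004; Cormode et al., 2006] with local moment expansions as in the fast Gauss transform [Greengard and Strain, 1991]. Its case of observable rewards is a standard grid approximation [Lovejoy, 1991].

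## 2 Preliminaries

Logarithms are binary unless written $\ln$. All input numbers are rational.

**Definition 1 (POMDPs).** A POMDP has finite sets $S$, $\mathcal A$, $\mathcal Z$ of states, actions and observations. It has transition probabilities $\delta(s'\mid s,a)$, observation probabilities $\mathcal O(o\mid s)$, rewards $r(s,a)\in[-1,1]$ and an initial distribution $\lambda$. It is *blind* if $|\mathcal Z|=1$.

**Plays and Policies.** The state $s_0$ is drawn from $\lambda$. In step $t\ge1$ the agent chooses $a_t$, the state moves to $s_t\sim\delta(\cdot\mid s_{t-1},a_t)$, and the agent sees only $o_t\sim\mathcal O(\cdot\mid s_t)$. A *history* is a sequence $a_1o_1\dots a_to_t$. A *policy* $\sigma$ maps every such sequence to a distribution on actions.

**Payoff and Risk.** For a discount factor $\gamma\in(0,1)$, put $H=1/(1-\gamma)$ and $\mathsf{Disc}=\sum_{t\ge0}\gamma^tr(s_t,a_{t+1})$. Define
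$$\mathit{rl}(\sigma,\tau)=\mathbb P^\sigma(\mathsf{Disc}<\tau),\qquad \mathit{rVal}(\tau,\alpha)=\sup\{\mathbb E^\sigma[\mathsf{Disc}]:\mathit{rl}(\sigma,\tau)\le\alpha\}.$$

**EOPG Problem.** An instance $\mathcal I$ consists of a POMDP and numbers $\gamma$, $\tau$, $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and $\eta>0$. It is *feasible* if some policy has $\mathit{rl}(\sigma,\tau)\le\alpha$. A policy is *$(\varepsilon,\eta)$-feasible* if
$$\mathit{rl}(\sigma,\tau-\varepsilon)\le(1+\eta)\alpha .$$
It is an *$(\varepsilon,\eta)$-solution* if, in addition, $\mathbb E^\sigma[\mathsf{Disc}]\ge\mathit{rVal}(\tau,\alpha)-\varepsilon$. Chatterjee et al. [2018] use the stricter notion with $\eta=0$, so our lower bounds apply to their solutions too. We write $\|\mathcal I\|$ for the bit length of the instance and set
$$n=|S|+|\mathcal A|+|\mathcal Z|+H+1/\varepsilon+1/\alpha+1/\eta .$$

**Observable Rewards.** Rewards are *observable* if, after every history and for every action $a$, all states of positive posterior probability have the same reward $r(s,a)$. This is the property that RAMCP uses.

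**Controllers.** A *controller* has finitely many nodes. It draws its action from a distribution that depends on the node. It draws its next node from a distribution that depends on the node, the action and the observation. A *clocked* controller may use different distributions in every step. An online planner that carries $b$ bits from one step to the next is a clocked controller with $2^b$ nodes, however much it computes within a step.

**Total to Discounted Payoff.** We describe our examples with integer rewards and an absorbing sink of reward 0. The next lemma turns them into EOPG instances.

**Lemma 1.** *Let the rewards be integers of absolute value at most $R$, and let $z$ and $N_0\ge1$ be integers. Divide the rewards by $R$, and set $H=4RN_0^2$, $\tau=(z-\frac13)/R$ and $\varepsilon=1/(3R)$. Consider a play that reaches the sink within $N_0$ steps, and let $X$ be its original undiscounted total reward. Then the conditions $X<z$, $\mathsf{Disc}<\tau$ and $\mathsf{Disc}<\tau-\varepsilon$ are equivalent.*

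*Proof.* Since $1-\gamma^t\le t/H$, we have $|R\cdot\mathsf{Disc}-X|\le RN_0^2/H=\frac14$. The claim follows because $X$ is an integer. $\square$

## 3 Lower Bound on Memory

Fix an integer $d\ge1$, numbers $\eta>0$ and $0<\alpha\le1/(3(1+24\eta)^2)$, and an integer $W\ge\max\{2^{40},d,1/\alpha,1/\eta\}$.

**Idea.** The agent suffers a hidden number $I$ of penalties and then a visible number $I'$. It can afford $B$ in total. When $I+I'=B$, it is safe only if it can name the time at which the hidden penalties ended. Both numbers are geometric with the same parameter, so $I$ is uniform on $\{0,\dots,B\}$ given a tie. Thus the exponentially unlikely values of $I$ matter as much as the likely ones, and the agent must store an answer for each.

**Construction.** Set
$$\theta=\frac1{1+24\eta},\quad B=\Big\lfloor\frac{\ln(1/\alpha)}{\ln(1/\theta)}\Big\rfloor-1,\quad \xi=\frac1{6W^2},\quad Y=\frac{2W^2}{\xi},\quad M=\frac{2Y}{\xi^2}.$$
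The initial state has reward 0. With a probability $w$, fixed below, it leads into a gadget, and otherwise to the sink. On entry, an index $k\in\{1,\dots,d\}$ and a sign $\chi\in\{\pm1\}$ are drawn uniformly and kept hidden. The actions are *count* and *stop*. They matter only in the last of three phases.

1. *Stream.* The agent sees independent symbols $\omega_1,\omega_2,\dots\in\{0,\dots,d\}$, where each nonzero symbol has probability $1/W$. A hidden meter is initially on and pays $\chi$ in each step. Whenever $k$ appears while the meter is on, a coin is tossed. With probability $\theta$, a penalty $-M$ is added and the meter stays on. Otherwise the meter pays for the last time and turns off. Let $T$ be this step and $I$ the number of penalties. The stream then continues for $G$ steps, where $\mathbb P(G=g)=\frac1Y(1-\frac1Y)^g$ for $g\ge0$.
2. *Query.* A new symbol $\bar k$, which reveals $k$, is shown $I'+1$ times, where $\mathbb P(I'=i)=(1-\theta)\theta^i$. Each showing after the first pays $-M$.
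3. *Answer.* From now on the observation is always "?", also in the sink. The action *stop* leads to the sink. The action *count* pays $-\chi$ and causes a *crash* with probability $\xi/Y$. A crash pays $-(B+2)M$ and leads to the sink.

Six states are needed for each pair $(k,\chi)$. Three have the meter on: one emits a symbol conditioned to differ from $k$, one emits $k$ with a penalty, and one emits $k$ and turns the meter off. One state continues the stream, and two form the query. We add two answer states (one per sign), the initial state, the crash state and the sink. This gives $12d+5$ states and $2d+2$ observations.

If the agent counts $y$ times and then stops without a crash, its total reward is
$$X=-M(I+I')+\chi\,(T-y).\tag{1}$$
We apply Lemma 1 with $z=-MB$, $R=(B+2)M$ and $N_0=M$. Write
$$p_>=\mathbb P(I+I'>B),\qquad p_==\mathbb P(I+I'=B),\qquad Q=d(B+1),$$
and set $w=\alpha/(p_>+3\xi)$.

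**Lemma 2.** *Conditionally on entering the gadget:*

1. *some policy has $\mathit{rl}(\sigma,\tau)\le p_>+3\xi$;*
2. *every clocked controller with at most $W^{Q/40}$ nodes has $\mathit{rl}(\sigma,\tau-\varepsilon)\ge p_>+p_=/4-3\xi$.*

*Proof (sketch).* In a tie, $T$ is the time of the $(B-I'+1)$-th occurrence of $k$. A policy that stores the stream can therefore answer $y=T$. A small controller knows few of the $Q$ possible answers. By (1), a wrong answer in a tie fails for one of the two signs. See Appendix A. $\square$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d\ge1$, $\eta>0$, $0<\alpha\le1/(3(1+24\eta)^2)$ and $W\ge\max\{2^{40},d,1/\alpha,1/\eta\}$, with $d$ and $W$ integers. There is a feasible instance with these values of $\alpha$ and $\eta$, with $12d+5$ states, two actions, $2d+2$ observations and $W\le n\le W^C$, in which every $(\varepsilon,\eta)$-feasible clocked controller has more than*
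$$W^{\,d\log(1/\alpha)/(2000\log(1+\eta))}$$
*nodes.*

*Proof (sketch).* The choice of $\theta$ and $B$ gives $p_>\ge\alpha$ and $p_=\ge12\eta\,p_>$. Hence the two bounds in Lemma 2 differ by a factor greater than $1+\eta$. See Appendix B. $\square$

**Example 1.** Take $d=1$, which gives 17 states, two actions and four observations. For any fixed $\eta$, however large, the choice $\alpha=1/W$ with $W\to\infty$ forces $n^{\Omega(\log n)}$ nodes. The choice $\alpha=1/4$ and $\eta=1/W$ forces $2^{n^{\Omega(1)}}$ nodes. By Theorem 3 below, $n^{O(1)}$ nodes suffice for all feasible 17-state instances with observable rewards.

## 4 Lower Bound on Time

Theorem 1 makes planning slow because the output is large. We now show that planning is also hard when a short action sequence is a feasible policy.

A *2-CSP* has variables over $\{1,\dots,W\}$ and constraints on pairs of variables. We use the following consequence of Theorem 1.2 of Guruswami et al. [2024]. Bafna et al. [2025] prove a sharper bound of the same type.

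**Fact 1.** *Assume ETH. There is a rational $\zeta\in(0,1)$ such that the following holds for every $c\in(0,1)$ and every computable $f$. No algorithm running in time $f(v)W^{O(v^{1-c})}$ finds, in every satisfiable 2-CSP with $v$ variables and $O(v)$ constraints, an assignment that violates at most a $\zeta$ fraction of the constraints.*

**From 2-CSPs to EOPG.** Take a 2-CSP with $m$ constraints and no isolated variables, an integer $1\le k\le m$, and $\eta>0$. We build a blind POMDP. The notation is local to this section.

*Actions.* List the constraints and then the variables as *slots* $1,\dots,T$, where $T\le3m$. An action names a slot and a value. The value is a satisfying pair for a constraint, and an element of $\{1,\dots,W\}$ for a variable. A sequence $a_1\dots a_T$ is *on schedule* if $a_t$ names slot $t$ for every $t$.

*Tests.* A *test* is a constraint together with one of its two variables. An on-schedule sequence *fails* the test if the two corresponding actions give that variable different values. Divide the constraints into $\lceil m/k\rceil$ blocks of size at most $k$. Each block gives two *groups* of tests, one for first variables and one for second variables. There are $g=2\lceil m/k\rceil$ groups. Within a group, give the tested variables distinct *ranks* in $\{1,\dots,k\}$, and give each constraint the rank of its tested variable.

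Set $M=W+T$, $z=-M(k+1)$, $\theta=\zeta/(\zeta+4\eta)$ and $w=1/(12T)$. The play starts in a *watchdog* with probability $\frac12$, in a *tester* with probability $w$, and otherwise in the sink. Both components draw a uniform sign $\chi$. Every action of slot $T$ leads to the sink. Unspecified rewards are 0.

*Watchdog.* Before each step it becomes armed with probability $1/T$. While unarmed it pays $\chi$. When armed, on an action of slot $t'$, it pays $z-\chi(t'-1)$ and moves to the sink. This takes four states.

*Tester.* It draws a uniform group and selects at most one of its constraints. Each constraint of rank $i$ is selected with probability $\theta^i/k$. At that slot the tester pays $-Mi+\chi x$, where $x$ is the value that the action gives to the tested variable. If a constraint was selected, the tester then selects at most one variable of the group. The variable of rank $j$ is selected with probability $\theta^{k+1-j}/k$. At that slot the tester pays $-M(k+1-j)-\chi y$, where $y$ is the value played.

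The tester needs no clock. For each group and sign it has four states: waiting or armed, for a constraint or for a variable. On an action of slot $t$, a waiting state becomes armed with the conditional probability of selecting slot $t+1$ given no earlier selection of that kind. The initial distribution does this for slot 1. The armed constraint state has the transitions of the waiting variable state, and the armed variable state leads to the sink.

There are $8g+5$ states in all. We apply Lemma 1 with $R=M(k+2)$ and $N_0=T$.

**Lemma 3.** *One can compute a risk bound $\alpha$, depending only on $k$, $\eta$ and the constraint graph, such that*
$$1/\alpha\le72(1+\eta)\,gk^2\theta^{-k-1}/\zeta$$
*and the following hold. If the 2-CSP is satisfiable, the instance is feasible. From any $(\varepsilon,\eta)$-feasible controller given by rational tables, one can compute in polynomial time an assignment that violates at most $\zeta m$ constraints.*

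*Proof (sketch).* The watchdog makes leaving the schedule too risky. On schedule, every test has the same probability of producing equal ranks, so each failed test adds the same amount of risk. See Appendix C. $\square$

**Theorem 2.** *Assume ETH, and fix $c\in(0,1)$ and a computable $f$. Consider deterministic algorithms that output the rational tables of an $(\varepsilon,\eta)$-feasible controller whenever they are given a feasible instance with a blind POMDP.*

1. *For every fixed $\eta>0$, no such algorithm runs in time $f(\alpha)\,(n+\|\mathcal I\|)^{O(\log^{1-c}(1/\alpha))}$ on instances with 21 states. In particular, none runs in time polynomial in $n+\|\mathcal I\|$.*
2. *For every fixed rational $\beta\ge0$, no such algorithm runs in time $f(\eta)\,(n+\|\mathcal I\|)^{O((|S|/\eta)^{1-c})}$ on instances with $\eta\le1$, $|S|=O(\eta^{-\beta})$ and $1/\alpha=O(\eta^{-2-\beta})$.*

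*Proof.* For (1), take $k=m$. Then $g=2$, there are 21 states, and $\log(1/\alpha)=O(m)$.

For (2), take $k=\lceil m^{1/(1+\beta)}\rceil$ and $\eta=1/k$. Then $\theta^{-k-1}=(1+4/(\zeta k))^{k+1}=O(1)$ and $g=O(k^\beta)$. So the stated restrictions hold, and $|S|/\eta=O(m)$.

In both cases $n+\|\mathcal I\|$ and the construction time are at most $W^{O(1)}$ times a computable function of $m$. The factors $f(\alpha)$ and $f(\eta)$ are also bounded by a computable function of $m$. By Lemma 3, either algorithm would contradict Fact 1. $\square$

## 5 Planning with Payoff Sketches

We now show that the lower bounds cannot be raised much. Like RAMCP, our planner ends by solving a constrained MDP. The states of this MDP are short summaries of the belief over states and accumulated payoffs. Throughout this section $\eta\le1$.

**Discretization.** Let $N=\lceil H\rceil\lceil\log(8H/\varepsilon)\rceil$ and $u=\varepsilon/(8N)$. Put
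$$r_t(s,a)=\lfloor\gamma^tr(s,a)/u\rfloor,\qquad X=\sum_{t<N}r_t(s_t,a_{t+1}).$$
Then $|uX-\mathsf{Disc}|\le\varepsilon/4$, and all partial sums lie in $[-R,R]$ for $R=N\lceil1/u\rceil$. Let $z_0$ be the largest integer strictly below $(\tau-\varepsilon/2)/u$. Then
$$\mathsf{Disc}<\tau-\varepsilon\ \Longrightarrow\ X\le z_0\ \Longrightarrow\ \mathsf{Disc}<\tau.\tag{2}$$
Set
$$J=\lceil\log(R+1)\rceil,\quad\kappa=\frac\eta{10J},\quad\rho=\frac{\alpha\eta}{190\,JNR\,|S|},\quad q=\lceil\log(1/\rho)\rceil .$$
Both $J$ and $q$ are $O(\log n)$.

**Data Structure.** A *sketch* is a probability distribution $\nu$ on triples $(s,x,j)$, called *atoms*. Here $s\in S$, the *centre* $x$ is an integer in $[-R,R]$, and $j\in\{0,\dots,J\}$ is a *level*. Informally, the atom stands for a payoff near $x$, known at scale $2^j$. The *slice* $\nu_s$ is the unnormalized restriction of $\nu$ to $s$. For a slice $\mu$ and an interval $V$, let $\mu(V)$ be the mass with centre in $V$.

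**Compression.** For $j\ge1$, call $(x,j)$ *light* in $\mu$ if
$$\mu\big([x-4q2^j,\,x+4q2^j]\big)\le\kappa\,\mu\big((-\infty,\,x-4q2^j)\big)+\rho .$$
The deterministic procedure $\mathtt{Compress}$ has three steps.

1. *Promote.* In each slice, move every atom $(x,i)$ to $(x,j)$, where $j\in\{i+1,\dots,J\}$ is the largest level with $(x,j)$ light. If there is none, leave the atom in place.
2. *Merge.* For each slice, level $j$ and *cell* $[m2^j,(m+1)2^j)$ with $m\in\mathbb Z$, keep at most $q$ of the level-$j$ atoms in the cell. Give them nonnegative weights that preserve the moments of orders $0,\dots,q-1$ of the centres. A basic feasible solution of these $q$ linear equations does this.
3. *Round.* Round every weight up or down to a multiple of $1/P$, where $P=\lceil|S|(2R+1)(J+1)/\rho\rceil$. Keep the total mass 1, and keep zero weights zero. The $\ell_1$ change is at most $\rho$.

**Lemma 4.** *$\mathtt{Compress}$ has at most $\exp(O(|S|\log^6n/\eta))$ possible outputs.*

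*Proof.* Fix a slice $\mu$ and a level $j<J$, and put $h=4q2^{j+1}$. After promotion, $(x,j+1)$ is not light for any centre $x$ of a level-$j$ atom. Among these centres choose a maximal set $x_1<x_2<\cdots$ with gaps greater than $2h$.

The masses $F_i=\mu((-\infty,x_i+h])$ satisfy $F_1>\rho$ and $F_i>(1+\kappa)F_{i-1}$. So the set has $O(q/\kappa)$ elements. Every level-$j$ centre is within $2h$ of one of them, so $O(q^2/\kappa)$ cells are occupied. Level $J$ occupies at most two cells.

The output therefore has $O(|S|Jq^3/\kappa)=O(|S|\log^5n/\eta)$ atoms. Each atom and its weight take $O(\log n)$ bits. $\square$

**Constructing the Constrained MDP.** The MDP $\mathcal M$ has states $(t,\nu)$ with $t\le N$. It starts at $(0,\nu_0)$, where $\nu_0(s,0,0)=\lambda(s)$. For $t<N$ define
$$\nu^{a,o}(s',x,j)=\sum_s\nu\big(s,x-r_t(s,a),j\big)\,\delta(s'\mid s,a)\,\mathcal O(o\mid s'),$$
and let $p_o$ be its total mass. Under action $a$, with probability $p_o$, the MDP emits $o$ and moves to $(t+1,\mathtt{Compress}(\nu^{a,o}/p_o))$. We keep only the reachable states. A final sketch has *cost* $\nu(x\le z_0)$, and its *payoff* is its mean centre.

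Every policy $\sigma$ of the POMDP can be run in $\mathcal M$. Let $\hat c$ and $\hat v$ be its expected cost and payoff there, and let $c=\mathbb P^\sigma(X\le z_0)$.

**Lemma 5.** *For every policy $\sigma$,*
$$(1-\eta/10)\max\{c,\hat c\}\le\min\{c,\hat c\}+\alpha\eta/10\qquad\text{and}\qquad|\hat v-\mathbb E^\sigma X|\le1 .$$

*Proof (sketch).* A sketch determines smooth upper and lower bounds on the distribution function of the payoff. Each level contributes at most a $\kappa$ fraction of the upper bound to the gap between them, up to a small additive error. This property survives shifts, mixtures and compression. The relative error is therefore $J\kappa$ at all times, and only the additive errors accumulate. See Appendix D. $\square$

**Theorem 3.** *Let $\eta\le1$. There is a deterministic algorithm that either correctly reports infeasibility or outputs an $(\varepsilon,\eta)$-solution as a controller with at most $K$ nodes. It runs in time polynomial in $K$ and $\|\mathcal I\|$, where*

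1. *$K=\exp(O(|S|\log^6n/\eta))$ in general;*
2. *$K=n^{O(|S|)}$ for the variant of the algorithm that assumes observable rewards.*

*Proof.* Maximize $\hat v$ in $\mathcal M$ subject to $\hat c\le(1+\eta/4)\alpha$. This is a linear program over occupation measures. Its optimum over all history-dependent policies is attained by a randomized policy that depends only on the state of $\mathcal M$ [Altman, 1999]. That policy is a controller for the POMDP. We add one absorbing node, entered after step $N$ or on an observation with $p_o=0$.

Suppose $\mathit{rl}(\sigma^*,\tau)\le\alpha$. By (2), $\sigma^*$ has $c\le\alpha$. Lemma 5 then gives $\hat c\le\alpha(1+\eta/10)/(1-\eta/10)\le(1+\eta/4)\alpha$. So if the program has no solution, the instance is infeasible.

Otherwise, by (2) and Lemma 5, the output $\sigma$ satisfies
$$\mathit{rl}(\sigma,\tau-\varepsilon)\le c\le\alpha\,\frac{1+\eta/4+\eta/10}{1-\eta/10}\le(1+\eta)\alpha .$$
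For every $\sigma^*$ as above, it also satisfies $\mathbb E^\sigma[\mathsf{Disc}]\ge\mathbb E^{\sigma^*}[\mathsf{Disc}]-\varepsilon/2-2u\ge\mathbb E^{\sigma^*}[\mathsf{Disc}]-\varepsilon$. Lemma 4 gives the bound in (1).

For (2), omit promotion. Lemma 5 remains valid with the same proof. By induction, every reachable sketch is supported inside the true posterior over states and accumulated rewards. With observable rewards, all its atoms therefore share one centre. Apart from $\nu_0$, there are at most $(2R+1)(P+1)^{|S|}=n^{O(|S|)}$ such sketches. $\square$

## 6 Conclusion

For a fixed number of states, approximate EOPG with observable rewards takes time polynomial in $n$ and the input length. Without that assumption, no constant-factor guarantee on the risk is possible with polynomial-size controllers or, under ETH, in deterministic polynomial time.

For $\eta\le1$ and $\alpha$ as in Theorem 1, the worst-case number of bits that an agent must carry lies between $\Omega(|S|\log(1/\alpha)\log n/\eta)$ and $O(|S|\log^6n/\eta)$. We have not closed this polylogarithmic gap. In particular, we leave open whether polynomial time is possible for all POMDPs when $|S|$, $\alpha$ and $\eta$ are all fixed.

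# Technical Appendix

## A Proof of Lemma 2

All probabilities are conditional on entering the gadget. Generate an infinite stream $\omega$ and the variables $k,\chi,I,I',G$ independently, where $I$ has the same law as $I'$. Let $T_{k,i}$ be the time of the $(i+1)$-th occurrence of $k$ in $\omega$. Then $T=T_{k,I}$, and the agent sees the first $T+G$ symbols of $\omega$.

Let $y\in\mathbb N\cup\{\infty\}$ be the number of *count* actions chosen between the start of the answer phase and the next *stop*. This is defined even if a crash occurs, since the agent cannot see a crash. The observations do not depend on $\chi$, so $\chi$ is independent of $(I,I',T,y)$.

**Regular plays.** We have $1/(1-\theta)=1+1/(24\eta)\le2W$, so $\mathbb ET=W/(1-\theta)\le2W^2$. Under any policy, the expected number of counts played in an answer state is at most $Y/\xi$. The expected time to reach the sink is therefore at most
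$$2+2W^2+Y+2W+Y/\xi\le2Y/\xi .$$
Call a play *regular* if $T\le Y$ and it reaches the sink in fewer than $M$ steps. By Markov's inequality, a play is irregular with probability at most $2\xi$.

On a regular play, Lemma 1 shows that failure at either threshold means $X<-MB$. Both $T$ and the number of counts played before the sink are less than $M$. Hence a crash implies failure. Without a crash, (1) shows that the play fails exactly when
$$I+I'>B,\qquad\text{or}\qquad I+I'=B\ \text{ and }\ \chi(T-y)<0.\tag{3}$$

**Proof of part (1).** The policy learns $k$ and $I'$ from the query. If $I'\le B$ and it has seen at least $B-I'+1$ occurrences of $k$, it chooses $y=\min\{Y,T_{k,B-I'}\}$. Otherwise it chooses $y=0$. It crashes with probability at most $\xi$. On a regular play with $I+I'=B$, it has $y=T$. Its risk is thus at most $p_>+3\xi$.

**Proof of part (2).** By (3) and the independence of $\chi$, every policy has
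$$\mathit{rl}(\sigma,\tau-\varepsilon)\ge p_>+\tfrac12\,\mathbb P(I+I'=B,\ y\ne T)-2\xi.\tag{4}$$
Consider a clocked controller with $K\le W^{Q/40}$ nodes. By conditioning on its random choices, we may assume that it is deterministic. Its answer is then a function $y(\ell,m,k,I')$. Here $\ell$ is the length of the stream, and $m$ is the node reached after reading $\omega_1\dots\omega_\ell$.

For fixed $\ell$ and $m$, call a pair $(k,i)\in\{1,\dots,d\}\times\{0,\dots,B\}$ a *hit* if $y(\ell,m,k,B-i)=T_{k,i}$. Let $h_{\ell,m}(\omega)$ be the number of hits. The times $T_{k,i}$ are distinct. So $j$ given pairs can all be hits only if $j$ fixed, distinct positions of $\omega$ carry prescribed nonzero symbols. This has probability at most $W^{-j}$. Expanding the product over the $Q$ pairs gives
$$\mathbb E\,W^{h_{\ell,m}}=\mathbb E\prod_{(k,i)}\big(1+(W-1)\mathbf 1[(k,i)\text{ is a hit}]\big)\le2^Q .$$
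We sum over the nodes and apply Jensen's inequality:
$$\mathbb E\max_mh_{\ell,m}\le\frac{\log K+Q}{\log W}\le\frac Q{20}.$$

Each of the $Q$ values of $(k,I,I')$ with $I+I'=B$ has probability $(1-\theta)^2\theta^B/d=p_=/Q$. Given these values and $\omega$, each stream length has probability at most $1/Y$. Therefore
$$\mathbb P(I+I'=B,\ y=T,\ T+G\le5Y)\le\sum_{\ell=1}^{5Y}\frac1Y\cdot\frac{p_=}Q\cdot\mathbb E\max_mh_{\ell,m}\le\frac{p_=}4 .$$
Since $\mathbb EG<Y$, we also have
$$\mathbb P(I+I'=B,\ T+G>5Y)\le\mathbb P(T>Y)+p_=\,\mathbb P(G>4Y)\le\xi+p_=/4 .$$
Thus $\mathbb P(I+I'=B,\ y\ne T)\ge p_=/2-\xi$. Substituting in (4) completes the proof. $\square$

## B Proof of Theorem 1

The assumption on $\alpha$ gives $\ln(1/\alpha)\ge1+2\ln(1/\theta)$. Since $\ln(1/\theta)\le24\eta$, it follows that
$$B+1\ge1+\frac1{24\eta}=\frac1{1-\theta}.$$
Put $x=(B+1)(1-\theta)\ge1$. From $\mathbb P(I+I'=j)=(j+1)(1-\theta)^2\theta^j$ we obtain
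$$p_==x(1-\theta)\theta^B,\qquad p_>=(1+x)\theta^{B+1}.$$
Hence $p_=/p_>\ge(1-\theta)/(2\theta)=12\eta$. Also $p_>\ge\theta^{B+1}\ge\alpha$, so $w\le1$.

A play that skips the gadget has payoff $0>\tau$. By Lemma 2(1) and the choice of $w$, the instance is feasible.

Let $\eta'=\min\{\eta,1\}$. Then $3\xi=1/(2W^2)\le\alpha\eta'/2\le p_>\eta'/2$. By Lemma 2(2), a clocked controller with at most $W^{Q/40}$ nodes has
$$\mathit{rl}(\sigma,\tau-\varepsilon)\ge\alpha\,\frac{(1+3\eta)p_>-3\xi}{p_>+3\xi}\ge\alpha\,\frac{1+5\eta/2}{1+\eta'/2}>(1+\eta)\alpha .$$
The last step uses $(1+\eta)(1+\eta'/2)\le1+2\eta$. Since $1+24\eta\le(1+\eta)^{24}$,
$$\frac Q{40}\ge\frac{d\ln(1/\alpha)}{80\ln(1+24\eta)}\ge\frac{d\log(1/\alpha)}{1920\log(1+\eta)} .$$

Finally, $B+1\le\ln(1/\alpha)/(1-\theta)\le2W^2$. So $Y$, $M$, $R$, $H$ and $1/\varepsilon$ are bounded by fixed powers of $W$, and $H\ge W$. This gives $W\le n\le W^C$. $\square$

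## C Proof of Lemma 3

The POMDP is blind, so the action sequence is independent of the random choices of the environment. We first bound the risk of a fixed sequence. All plays used below reach the sink within $T$ steps, so by Lemma 1 failure means a total reward below $z$.

**Off schedule.** Let $t\le T$ be the first step whose action names a slot $t'\ne t$. No earlier action names slot $T$. So the watchdog, if entered, is armed in step $t$ with probability $\frac1T(1-\frac1T)^{t-1}\ge\frac1{3T}$. Its total is then $z+\chi(t-t')$, which is below $z$ for one of the two signs. The risk is at least $\frac12\cdot\frac1{3T}\cdot\frac12=w$.

**On schedule.** The watchdog's total is $z$ or $\chi T$, and both are at least $z$. A tester that makes fewer than two selections has total at least $-Mk-W\ge z$. A tester that selects ranks $i$ and $j$ has total
$$z-M(i-j)+\chi(x-y).$$
Since $|x-y|<M$, it fails exactly when $i>j$, or when $i=j$ and $\chi(x-y)<0$.

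Put $p=\theta^{k+1}/(gk^2)$. Within the tester, a given group, constraint and variable, of ranks $i$ and $j$, are selected together with probability $p\,\theta^{i-j}$. The selections with $i=j$ correspond exactly to the $2m$ tests. The probability $p_>$ that $i>j$ does not depend on the values played, and
$$p_>\le2mp\,\frac\theta{1-\theta}=\frac{\zeta mp}{2\eta}.\tag{5}$$
A sequence that fails $F$ tests thus has risk exactly $w(p_>+pF/2)$, at both $\tau$ and $\tau-\varepsilon$.

**The risk bound.** Set
$$\alpha=\frac{w\,(p_>+\zeta mp/2)}{1+\eta}.$$
The bound on $1/\alpha$ follows from $T\le3m$. By (5), $\alpha\ge wp_>$. A satisfying assignment gives a sequence with $F=0$, so the instance is then feasible. Moreover $(1+\eta)\alpha<w$, because $p_>+2mp\le1$.

**Extracting an assignment.** Give a sequence in $\mathcal A^T$ the *score* $w$ if it is off schedule, and $w(p_>+pF/2)$ otherwise. An $(\varepsilon,\eta)$-feasible controller has expected score at most $(1+\eta)\alpha$.

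The score is a linear combination of polynomially many indicators of events of the form "$a_t\in A_t$ for all $t\le T$". The probability of such an event jointly with a given action prefix is obtained by multiplying matrices indexed by the controller's nodes. The method of conditional expectations therefore finds, in polynomial time, a sequence of score at most $(1+\eta)\alpha$.

This sequence is on schedule and has $F\le\zeta m$. Its variable actions define an assignment. Constraint actions name only satisfying pairs, so each violated constraint fails at least one of its two tests. Hence at most $\zeta m$ constraints are violated. $\square$

## D Proof of Lemma 5

**Envelopes.** Let $\Phi$ be the standard normal distribution function. Put $U_0(z)=L_0(z)=\mathbf 1[z\ge0]$. For $j\ge1$, put
$$U_j(z)=\Phi(z/2^j+q),\qquad L_j(z)=\Phi(z/2^j-q),\qquad\Delta_j=U_j-L_j .$$
These functions have three properties.

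- **(a)** If $i\le j$, then $U_i\le U_j+\rho$ and $L_j\le L_i+\rho$.
- **(b)** We have $0\le\Delta_j\le1$, and $\Delta_j(z)\le\rho$ for $|z|\ge2q2^j$. Also $U_j(z)\ge1-\rho$ for $z\ge0$.
- **(c)** For $j\ge1$, on every interval of length $2^j$, each of $U_j$ and $L_j$ is within $\rho$ of a polynomial of degree less than $q$.

Properties (a) and (b) follow from $\Phi(-q)\le e^{-q^2/2}\le\rho$ and the monotonicity of $\Phi$, treating $z\ge0$ and $z<0$ separately. For (c), Fourier inversion gives
$$|\Phi^{(q)}|\le\frac1{2\pi}\int|y|^{q-1}e^{-y^2/2}\,dy\le q!\,.$$
So the Taylor remainder about the midpoint of the interval is at most $2^{-q}\le\rho$.

For a slice $\mu$ define
$$U^\mu(z)=\sum_{x,j}\mu(x,j)U_j(z-x),\qquad\Delta_j^\mu(z)=\sum_x\mu(x,j)\Delta_j(z-x),$$
and define $L^\mu$ like $U^\mu$. Then $U^\mu-L^\mu=\sum_{j=1}^J\Delta_j^\mu$. The *excess* at level $j\ge1$ is
$$e_j(\mu)=\sup_z\,\max\{0,\ \Delta_j^\mu(z)-\kappa U^\mu(z)\}.$$
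It is subadditive, positively homogeneous and invariant under shifts of the centres.

**Lemma 6.** *If $\mathtt{Compress}$ turns the slice $\mu$ into $\mu'$, then $U^{\mu'}\ge U^\mu-4\rho$, $L^{\mu'}\le L^\mu+4\rho$ and $e_j(\mu')\le e_j(\mu)+11\rho$.*

*Proof.* A slice has mass at most 1. By (a), promotion lowers $U^\mu$ by at most $\rho$ and raises $L^\mu$ by at most $\rho$. To bound its effect on the excess, fix $j$ and $z$.

Suppose no atom within distance $2q2^j$ of $z$ is promoted to level $j$. By (b), $\Delta_j^\mu(z)$ grows by at most $\rho$. Hence $\Delta^\mu_j(z)-\kappa U^\mu(z)$ grows by at most $2\rho$.

Otherwise some $(x,j)$ with $|x-z|\le2q2^j$ is light. Let $F=\mu((-\infty,x-4q2^j))$. Promotion moves no centre, and the interval $[x-4q2^j,x+4q2^j]$ contains every centre within $2q2^j$ of $z$. By lightness and (b), the new value of $\Delta_j^\mu(z)$ is at most $\kappa F+2\rho$. All centres counted in $F$ lie below $z$, so the new value of $U^\mu(z)$ is at least $F-\rho$. The new value of $\Delta^\mu_j(z)-\kappa U^\mu(z)$ is then at most $3\rho$.

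Promotion therefore raises $e_j$ by at most $3\rho$. Merging leaves level 0 unchanged, because its cells contain one integer each. By (c), merging changes $U^\mu$ and $L^\mu$ by at most $2\rho$, and $\Delta_j^\mu$ by at most $4\rho$. Rounding changes each of the three by at most $\rho$. Adding these bounds proves the lemma. $\square$

We now fix a policy $\sigma$. Write $\hat{\mathbb E}$ for expectation in $\mathcal M$ and $\nu_N$ for the final sketch. Set
$$\bar U=\hat{\mathbb E}\sum_sU^{(\nu_N)_s}(z_0),\qquad\bar L=\hat{\mathbb E}\sum_sL^{(\nu_N)_s}(z_0),\qquad b=N|S|\rho .$$

**Both risks lie between the envelopes.** Let $h$ be a history of length $t$. Let $Y_{h,s}$ be the sum of the rewards $r_t,\dots,r_{N-1}$ when $\sigma$ is continued after $h$ from state $s$ in the POMDP. Define the linear functional
$$\Psi_h(\nu)=\sum_s\mathbb E\,U^{\nu_s}(z_0-Y_{h,s}).$$
For the empty history, $\Psi_h(\nu_0)=c$. For $h$ of length $N$, we have $\Psi_h(\nu)=\sum_sU^{\nu_s}(z_0)$. For shorter $h$, conditioning on the next step gives
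$$\Psi_h(\nu)=\sum_a\sigma(a\mid h)\sum_{o:\,p_o>0}p_o\,\Psi_{hao}(\nu^{a,o}/p_o).\tag{6}$$
By Lemma 6, a compression lowers $\Psi_{hao}$ by at most $4|S|\rho$. Summing over the $N$ steps gives $c\le\bar U+4b$. The same argument with $L$ gives $c\ge\bar L-4b$. Property (a) with $i=0$ gives $\bar L-\rho\le\hat c\le\bar U+\rho$. Hence
$$\bar L-4b\le\min\{c,\hat c\}\le\max\{c,\hat c\}\le\bar U+4b.\tag{7}$$

**The envelopes are close.** Each slice $\nu^{a,o}_{s'}$ is a nonnegative combination of shifts of the slices $\nu_s$. For each $s$, the coefficients sum to 1 over all $(s',o)$. Therefore
$$\sum_{o:\,p_o>0}p_o\sum_{s'}e_j\big(\nu^{a,o}_{s'}/p_o\big)\le\sum_se_j(\nu_s).$$
The initial excess is 0, so Lemma 6 gives $\hat{\mathbb E}\sum_se_j((\nu_N)_s)\le11b$. Summing over the levels, we get
$$\bar U-\bar L\le J\kappa\,\bar U+11Jb .$$
Together with (7), this yields
$$(1-J\kappa)\max\{c,\hat c\}\le\min\{c,\hat c\}+19Jb .$$
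Since $J\kappa=\eta/10$ and $19Jb\le\alpha\eta/10$, this is the first claim.

**The expectation.** The functional $\sum_{s,x,j}\nu(s,x,j)\,(x+\mathbb EY_{h,s})$ also satisfies (6). It equals $\mathbb E^\sigma X$ at the start and the mean centre at the end. Promotion and merging preserve it, because they preserve the mass and the first moment of every slice. On the atoms that occur, $|x+\mathbb EY_{h,s}|\le R$, so rounding changes it by at most $R\rho$. Thus $|\hat v-\mathbb E^\sigma X|\le NR\rho\le1$. $\square$
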